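\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\cH}{\mathcal H}
\newcommand{\cE}{\mathcal E}
\newcommand{\R}{\mathbb R}
\newcommand{\e}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\DeclareMathOperator{\argmin}{argmin}
\DeclareMathOperator{\dom}{dom}

\title{Fast gradient dynamics with Tikhonov regularization:\\
a short proof of the rates and of strong convergence\\
to the minimum norm minimizer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For convex minimization in a Hilbert space, Attouch, Chbani and Riahi introduced an inertial system with implicit Hessian damping and Tikhonov regularization. They showed that its values converge at the rate $O(1/t^2)$, its gradients at the rate $O(1/t)$, and its trajectories strongly to the minimum norm minimizer. We prove this by adding two one-line differential inequalities. The proof uses neither the viscosity curve nor a preliminary bound on the trajectory. It improves both rates from $O$ to $o$, and it allows every positive regularization constant. We also prove their main theorem on the underlying first-order flow, with the same constants, without differentiating the viscosity curve or the Moreau envelope.
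\end{abstract}

\section{Introduction}

Let $\cH$ be a real Hilbert space and let $t_0>0$. We are concerned with minimizing a function $f$ on $\cH$ by means of a vanishing regularization $\e(\cdot)$. Except in Section~\ref{sec:ns}, the standing hypothesis is that of \cite{ACR}:
\[
(\mathcal A)\quad
\begin{cases}
f:\cH\to\R \text{ is convex and } \mathcal C^1, \text{ with } \nabla f \text{ Lipschitz on bounded sets};\\
S=\argmin f \text{ is nonempty, and } x^* \text{ is its point of least norm};\\
\e(\cdot) \text{ is positive, nonincreasing and } \mathcal C^1, \text{ and tends to } 0 \text{ at infinity}.
\end{cases}
\]
We write $F=f-\min f$. Attouch, Chbani and Riahi \cite{ACR} study the regularized steepest descent
\begin{equation}\label{eq:first}
\dot z(t)+\nabla f(z(t))+\e(t)z(t)=0
\end{equation}
and, for $\alpha>1$, the inertial system that it yields after time scaling and averaging:
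\begin{equation}\label{eq:second}
\ddot x+\frac{\alpha}{t}\dot x+\nabla f\Big(x+\frac{t}{\alpha-1}\dot x\Big)
+\e\Big(\frac{t^2}{2(\alpha-1)}\Big)\Big(x+\frac{t}{\alpha-1}\dot x\Big)=0.
\end{equation}
As in that paper, the statements concern given solutions on $[t_0,+\infty[$, with arbitrary initial data.

\subsection{Presentation of the results}

The result called the main theorem in \cite{ACR} is its Theorem~3, which gives an energy estimate and strong convergence for \eqref{eq:first}. The result for which that theorem is built is its Theorem~6, on \eqref{eq:second}. We prove both in full, as Theorems~\ref{thm:first} and~\ref{thm:critical} below. Neither proof uses the other theorem.

\subsubsection{Case $\e(t)=\delta/t$}
Here \eqref{eq:second} reads
\begin{equation}\label{eq:critical}
\ddot x+\frac{\alpha+2\delta}{t}\dot x+\nabla f\Big(x+\frac{t}{\alpha-1}\dot x\Big)+\frac{2\delta(\alpha-1)}{t^2}x=0.
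\end{equation}
For $\alpha>3$ and $\delta>0$, Theorem~\ref{thm:critical} gives
\[
F(x(t))=o(1/t^2),\qquad \|\nabla f(x(t))\|=o(1/t),\qquad x(t)\to x^* \text{ strongly}.
\]
This contains \cite[Theorem 6]{ACR}, which assumes $\delta>1$ and has $O$ in place of $o$.

\subsubsection{Case $\e(t)=1/t^r$}
For $\alpha>1$ and $0<r<1$, Theorem~\ref{thm:power} recovers \cite[Theorem 7]{ACR}, with its rate $O(t^{1-\alpha}+t^{-2r})$. Our proof includes the borderline case $\alpha-1=2r$, where the integration performed in the arXiv version of \cite{ACR} produces an extra logarithm.

\subsubsection{Comments}
In \cite{ACR}, the analysis of \eqref{eq:critical} has four stages. The first differentiates the viscosity curve and the Moreau envelope. The second estimates an energy centered on that curve. The third imports strong convergence from \cite{CPS}. The fourth transfers the conclusions to $x$ through an integral representation and Jensen's inequality.

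Our proof replaces these stages by the following observation. Put $v=x+\frac{t}{\alpha-1}\dot x$. The derivative of $\|v-x^*\|^2$ contains a negative multiple of $F(v)$, and we split this term in half. One half cancels the positive term in the derivative of $\frac{t^2}{(\alpha-1)^2}F(x)$. The other half absorbs the Tikhonov error, up to a remainder which vanishes \emph{uniformly in the position of $v$}. Thus a single nonnegative energy tends to zero, which gives the rate and the strong convergence together. The complete argument consists of Section~\ref{sec:prep}, formulas \eqref{eq:system}--\eqref{eq:avg}, and Section~\ref{sec:critical}.

In Theorem~\ref{thm:first} the viscosity curve is part of the statement. There we replace its differential calculus by an algebraic comparison of two of its points (Lemma~\ref{lem:two}).

\subsection{Historical perspective}

Attouch and Cominetti \cite{AC} studied \eqref{eq:first} by tracking the viscosity curve. Cominetti, Peypouquet and Sorin \cite{CPS} proved strong convergence whenever $\int\e=+\infty$, by differentiating $\|z-x^*\|^2$ and applying a scalar lemma, essentially our Lemma~\ref{lem:scalar}. Their argument is the closest ancestor of ours: Lemma~\ref{lem:key} modifies their estimate so as to leave half of the objective gap available. Bounding an error by its supremum against a penalty term is also familiar from Attouch and Czarnecki \cite{ACz}. The first-order form \eqref{eq:system} comes from the method of Attouch, Bo\c t and Nguyen \cite{ABN} and appears in \cite{ACR}. Our energy $W$ is that of Su, Boyd and Cand\`es \cite{SBC}, with the weight of the quadratic term doubled.

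Later work also avoids the viscosity curve. Bo\c t and Nguyen \cite{BN} treat \eqref{eq:first} for monotone operators. They bound the trajectory, estimate the velocity with a second Lyapunov function, and then examine weak cluster points. For the regularization $c/t^2$, strong convergence with $o(1/t^2)$ rates was obtained by Li and Xiao \cite{LX} in finite dimension and by Li, He and Xiao \cite{LHX} in Hilbert spaces. Shehu \cite{Sh} proves a discrete counterpart, tracking the curve. These three papers concern dynamics other than \eqref{eq:critical}, and they argue in two rounds. A first estimate shows that the trajectory is minimizing, and this information is then fed into a second estimate. Here one round suffices, because weak compactness is applied to $f$ alone, before any trajectory is considered.

\section{The steepest descent with Tikhonov regularization}

\subsection{Preparatory results}\label{sec:prep}

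For $\lambda>0$, set
\begin{equation}\label{eq:omega}
\omega(\lambda)=\sup_{y\in\cH}\Big\{\|x^*\|^2-\|y\|^2-\frac{F(y)}{\lambda}\Big\}.
\end{equation}
Since $F\ge0=F(x^*)$, the function $\omega$ is nondecreasing and $0\le\omega\le\|x^*\|^2$.

\begin{lemma}\label{lem:key}
We have $\omega(\lambda)\to0$ as $\lambda\downarrow0$. Moreover, for all $y\in\cH$ and $\lambda>0$,
\begin{equation}\label{eq:key}
2\ip{\nabla f(y)+\lambda y}{y-x^*}\ \ge\ F(y)+\lambda\|y-x^*\|^2-\lambda\,\omega(\lambda).
\end{equation}
\end{lemma}

\begin{proof}
Let $\eta>0$. The ball $B=\{y:\|y\|^2\le\|x^*\|^2-\eta\}$, possibly empty, is weakly compact and does not meet $S$. As $F$ is weakly lower semicontinuous, $F\ge m$ on $B$ for some $m>0$. When $\lambda\|x^*\|^2\le m$, the expression in braces in \eqref{eq:omega} is at most $0$ on $B$ and at most $\eta$ outside $B$. Hence $\omega(\lambda)\le\eta$.

By convexity, the left side of \eqref{eq:key} is at least
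\[
2F(y)+\lambda\big(\|y-x^*\|^2+\|y\|^2-\|x^*\|^2\big),
\]
and $F(y)+\lambda(\|y\|^2-\|x^*\|^2)\ge-\lambda\,\omega(\lambda)$ by \eqref{eq:omega}.
\end{proof}

\begin{lemma}\label{lem:scalar}
Let $u$ be locally absolutely continuous, and let $k\ge0$ be continuous with $\int^{+\infty}k=+\infty$. If $\dot u+ku\le k\rho$ almost everywhere and $\rho(t)\to\ell\in\R$, then $\limsup_{t\to+\infty}u(t)\le\ell$.
\end{lemma}

\begin{proof}
For $\eta>\ell$, the function $(u(t)-\eta)\exp\big(\int^t k\big)$ is eventually nonincreasing, hence bounded above. Therefore $\limsup u\le\eta$.
\end{proof}

\subsection{Comparison of two points of the viscosity curve}

Let $x_\lambda$ be the minimizer of $\varphi_\lambda=f+\frac\lambda2\|\cdot\|^2$, so that $\nabla f(x_\lambda)=-\lambda x_\lambda$. The inequality $\varphi_\lambda(x_\lambda)\le\varphi_\lambda(x^*)$ gives $\|x_\lambda\|\le\|x^*\|$. The energy of \cite{ACR} is
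\begin{equation}\label{eq:energy}
\cE(\lambda,y):=\varphi_\lambda(y)-\varphi_\lambda(x_\lambda)+\frac\lambda2\|y-x_\lambda\|^2
=f(y)-f(x_\lambda)+\lambda\ip{y}{y-x_\lambda}.
\end{equation}

\begin{lemma}\label{lem:two}
For $0<\mu<\lambda$ and $y\in\cH$,
\[
\lambda\|x_\mu-x_\lambda\|\le(\lambda-\mu)\|x^*\|
\qquad\text{and}\qquad
\cE(\mu,y)\le\cE(\lambda,y)+(\lambda-\mu)\|x^*\|^2.
\]
\end{lemma}

\begin{proof}
Put $p=x_\lambda$, $q=x_\mu$ and $w=\lambda(q-p)/(\lambda-\mu)$. Then
\[
\nabla f(q)-\nabla f(p)=\lambda p-\mu q=(\lambda-\mu)(q-w).
\]
Monotonicity of $\nabla f$ gives $\ip{q-w}{w}\ge0$. Thus $\|w\|\le\|q\|\le\|x^*\|$, which is the first (classical) inequality. By convexity,
$f(p)-f(q)\le\lambda\ip{p}{q-p}\le\lambda\ip{q}{q-p}=(\lambda-\mu)\ip{q}{w}$. Hence
\[
\frac{\cE(\mu,y)-\cE(\lambda,y)}{\lambda-\mu}
\le\ip{q}{w}-\|y\|^2+\ip{y}{q-w}
=\ip{q-y}{w+y}\le\tfrac14\|q+w\|^2\le\|x^*\|^2. \qedhere
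\]
\end{proof}

\subsection{Lyapunov analysis}

\begin{theorem}[{\cite[Theorem 3]{ACR}}]\label{thm:first}
Let $z$ solve \eqref{eq:first} and take any $t_1\ge t_0$. Set
\[
E(t)=\cE(\e(t),z(t)),\quad
\gamma(t)=\exp\int_{t_1}^t\e(s)\,ds,\quad
M(t)=\frac{E(t_1)}{\gamma(t)}-\frac{\|x^*\|^2}{\gamma(t)}\int_{t_1}^t\dot\e(s)\gamma(s)\,ds.
\]
\begin{enumerate}
\item For all $t\ge t_1$,
\[
E(t)\le M(t),\qquad
F(z(t))\le M(t)+\frac{\e(t)}2\|x^*\|^2,\qquad
\|z(t)-x_{\e(t)}\|^2\le\frac{E(t)}{\e(t)}\le\frac{M(t)}{\e(t)}.
\]
\item If $E(t)/\e(t)\to0$, or if $\int_{t_0}^{+\infty}\e=+\infty$, then $z(t)\to x^*$ strongly.
\end{enumerate}
\end{theorem}

\begin{proof}
1. By Lemma~\ref{lem:two}, the real function $E$ is locally Lipschitz. Fix a point $t$ where it is differentiable, and put $\lambda=\e(t)$ and $g=\nabla f(z(t))+\lambda z(t)=-\dot z(t)$. The same lemma gives
\[
E(s)\le\cE(\lambda,z(s))+(\lambda-\e(s))\|x^*\|^2\qquad(s\ge t),
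\]
with equality at $s=t$. We compare right derivatives at $s=t$, with $\lambda$ held fixed:
\[
\dot E(t)\le-\|g\|^2-\lambda\ip{g}{z(t)-x_\lambda}-\dot\e(t)\|x^*\|^2.
\]
By \eqref{eq:energy} and convexity, $\ip{g}{z(t)-x_\lambda}\ge E(t)$. So, almost everywhere,
\begin{equation}\label{eq:Edot}
\dot E+\e E\le-\dot\e\,\|x^*\|^2.
\end{equation}
Multiplying by $\gamma$ and integrating gives $E\le M$. The bound on $F(z)$ follows from
$f(z)\le\varphi_\e(z)\le E+\varphi_\e(x^*)$. The bound on $\|z-x_\e\|^2$ follows from strong convexity, namely $\varphi_\e(z)-\varphi_\e(x_\e)\ge\frac\e2\|z-x_\e\|^2$.

2. Taking $y=x_\lambda$ in \eqref{eq:key} gives $\|x_\lambda-x^*\|^2\le\omega(\lambda)\to0$. With part~1, this settles the first case. Taking $y=z(t)$ and $\lambda=\e(t)$ shows that $u=\|z-x^*\|^2$ satisfies $\dot u+\e u\le\e\,\omega(\e)$. Lemma~\ref{lem:scalar} then settles the second case.
\end{proof}

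\section{The second-order differential equation}

Let $x$ solve \eqref{eq:second}. Put $a=\alpha-1$, $\lambda(t)=\e(t^2/(2a))$ and $v=x+\frac ta\dot x$. Since $\dot v=\frac ta\big(\ddot x+\frac\alpha t\dot x\big)$, we have
\begin{equation}\label{eq:system}
\dot x=\frac at(v-x),\qquad \dot v=-\frac ta\big(\nabla f(v)+\lambda(t)v\big).
\end{equation}
For every convex $\mathcal C^1$ function $G$, the first equation gives
\begin{equation}\label{eq:avg}
\frac{d}{dt}G(x)=\frac at\ip{\nabla G(x)}{v-x}\le\frac at\big(G(v)-G(x)\big).
\end{equation}

\subsection{Case $\e(t)=\delta/t$, $\delta>0$}\label{sec:critical}

\begin{theorem}\label{thm:critical}
Let $\alpha>3$ and $\delta>0$, and let $x$ solve \eqref{eq:critical}. As $t\to+\infty$:
\begin{enumerate}
\item[(i)] $f(x(t))-\min f=o(1/t^2)$;
\item[(ii)] $x(t)\to x^*$ strongly;
\item[(iii)] $\|\nabla f(x(t))\|=o(1/t)$.
\end{enumerate}
\end{theorem}

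\begin{proof}
Here $\frac ta\lambda(t)=\frac{2\delta}t$. Inequality \eqref{eq:avg} with $G=F$, and inequality \eqref{eq:key} with $y=v$, give respectively
\begin{align*}
\frac{d}{dt}\Big(\frac{t^2}{a^2}F(x)\Big)+\frac{\alpha-3}{t}\cdot\frac{t^2}{a^2}F(x)&\ \le\ \frac taF(v),\\
\frac{d}{dt}\|v-x^*\|^2+\frac{2\delta}{t}\|v-x^*\|^2&\ \le\ -\frac taF(v)+\frac{2\delta}{t}\,\omega(\lambda(t)).
\end{align*}
Add them. With $c=\min\{\alpha-3,2\delta\}>0$, we find that
\[
W=\frac{t^2}{a^2}F(x)+\|v-x^*\|^2
\qquad\text{satisfies}\qquad
\dot W+\frac ctW\le\frac{2\delta}{t}\,\omega(\lambda(t)).
\]
Since $\omega(\lambda(t))\to0$, Lemma~\ref{lem:scalar} gives $W\to0$. This proves (i), and also $v\to x^*$.

Assertion (ii) now follows from Lemma~\ref{lem:scalar}, applied to \eqref{eq:avg} with $G=\|\cdot-x^*\|^2$.

For (iii), let $L>0$ be a Lipschitz constant of $\nabla f$ on the unit ball centered at $x^*$. By (ii), both $x$ and $x-\frac1L\nabla f(x)$ eventually lie in this ball. The usual descent inequality then gives
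\begin{equation}\label{eq:grad}
0\le F\Big(x-\frac1L\nabla f(x)\Big)\le F(x)-\frac1{2L}\|\nabla f(x)\|^2,
\end{equation}
so (iii) follows from (i).
\end{proof}

\subsection{Case $\e(t)=1/t^r$, $0<r<1$}

\begin{theorem}[{\cite[Theorem 7]{ACR}}]\label{thm:power}
Let $\alpha>1$ and $0<r<1$, and let $x$ solve \eqref{eq:second} with $\e(t)=t^{-r}$. Then $x(t)\to x^*$ strongly, and both $F(x(t))$ and $\|\nabla f(x(t))\|^2$ are $O(t^{1-\alpha}+t^{-2r})$.
\end{theorem}

\begin{proof}
In the time $s=t^2/(2a)$, the curve $z(s)=v(t)$ solves \eqref{eq:first}. So $v\to x^*$ by Theorem~\ref{thm:first}. As above, it follows that $x\to x^*$ and that \eqref{eq:grad} holds for large $t$.

It remains to bound $t^\kappa F(x)$, where $\kappa=\min\{a,2r\}$. By \eqref{eq:avg}, its derivative is at most $a\,t^{2r-1}F(v)$ for $t\ge1$. So it suffices to show that $s^{r-1}F(z(s))$ is integrable at infinity. By \eqref{eq:omega} and \eqref{eq:energy},
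\begin{gather*}
2F(z)+\e\|z\|^2\le2E+\min_y\big(2F(y)+\e\|y\|^2\big)=2E+\e\big(\|x^*\|^2-\omega(\e/2)\big),\\
F(z)+\e\|z\|^2\ge\e\big(\|x^*\|^2-\omega(\e)\big).
\end{gather*}
Subtracting, we obtain
\[
s^{r-1}F(z(s))\le2s^{r-1}E(s)+\frac{\omega(s^{-r})-\omega(s^{-r}/2)}{s}.
\]
By \eqref{eq:Edot}, the function $u=sE$ satisfies $\dot u+\frac\e2u\le r\e\|x^*\|^2$ once $s^{1-r}\ge2$. It is therefore bounded, by Lemma~\ref{lem:scalar}. Hence the first term on the right is $O(s^{r-2})$, which is integrable. The second term is nonnegative, and under the substitution $\mu=s^{-r}$ its integral telescopes: for $0<\eta<1$,
\[
\int_\eta^1\big(\omega(\mu)-\omega(\mu/2)\big)\frac{d\mu}{\mu}
=\int_{1/2}^1\omega(\mu)\frac{d\mu}{\mu}-\int_{\eta/2}^{\eta}\omega(\mu)\frac{d\mu}{\mu}
\le\|x^*\|^2\ln2. \qedhere
\]
\end{proof}

\section{Nonsmooth case}\label{sec:ns}

Now let $f:\cH\to\R\cup\{+\infty\}$ be proper, convex and lower semicontinuous, with $S\ne\emptyset$. Following \cite{ACR}, we interpret \eqref{eq:second} as the system \eqref{eq:system}, with the second equation replaced by the corresponding inclusion for $\partial f$. We consider strong solutions: $x$ and $v$ belong to $W^{1,2}(t_0,T;\cH)$ for every $T$, and they satisfy the system almost everywhere. The next statement contains \cite[Theorems 8 and 9]{ACR}.

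\begin{theorem}
If $x(t_0)$ and $v(t_0)$ lie in $\dom f$, then the conclusions of Theorems~\ref{thm:critical} and~\ref{thm:power} on the values and on strong convergence remain true.
\end{theorem}

\begin{proof}
The proofs of Lemmas~\ref{lem:key} and~\ref{lem:two} apply with subgradients in place of gradients and $y\in\dom f$.

We use the following chain rule \cite[Lemme 3.3]{Br}. Suppose that, on a compact interval, $z\in W^{1,2}$, $\xi\in L^2$ and $\xi\in\partial f(z)$ almost everywhere. Then $f\circ z$ is absolutely continuous, with derivative $\ip{\xi}{\dot z}$ almost everywhere.

Since $-\lambda x_\lambda\in\partial f(x_\lambda)$, we also have $|f(x_\lambda)-f(x_\mu)|\le\lambda\|x^*\|\|x_\lambda-x_\mu\|$ for $\mu<\lambda$. Thus $E$ is locally absolutely continuous, and the proof of Theorem~\ref{thm:first} holds almost everywhere.

Only \eqref{eq:avg} with $G=F$ needs a substitute. We have $t^ax(t)=t_0^ax(t_0)+a\int_{t_0}^t\theta^{a-1}v(\theta)\,d\theta$, so Jensen's inequality gives $F(x)\le J$, where
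\[
t^aJ(t):=t_0^aF(x(t_0))+a\int_{t_0}^t\theta^{a-1}F(v(\theta))\,d\theta.
\]
As $\dot J=\frac at(F(v)-J)$, both proofs apply with $J$ in place of $F(x)$.
\end{proof}

\section{Conclusion, perspective}

The fast rates for \eqref{eq:critical} and the selection of $x^*$ both come from the pointwise inequality \eqref{eq:key}. Apart from convexity, the estimate of $W$ depends on $f$ only through the scalar function $\omega$. Any rate for $\omega$ at zero therefore gives a rate for $W$. It would be interesting to know whether the same splitting of the objective gap shortens the analysis of the discrete algorithms in \cite{LHX,Sh}.

\begin{thebibliography}{99}

\bibitem{ABN} H. Attouch, R.I. Bo\c t, D.-K. Nguyen, Fast convex optimization via time scale and averaging of the steepest descent, arXiv:2208.08260 (2022).

\bibitem{ACR} H. Attouch, Z. Chbani, H. Riahi, Accelerated gradient methods with strong convergence to the minimum norm minimizer: a dynamic approach combining time scaling, averaging, and Tikhonov regularization, arXiv:2211.10140 (2022). Theorem numbers refer to this version.

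\bibitem{AC} H. Attouch, R. Cominetti, A dynamical approach to convex minimization coupling approximation with the steepest descent method, J. Differential Equations 128 (1996), 519--540.

\bibitem{ACz} H. Attouch, M.-O. Czarnecki, Asymptotic behavior of coupled dynamical systems with multiscale aspects, J. Differential Equations 248 (2010), 1315--1344.

\bibitem{BN} R.I. Bo\c t, D.-K. Nguyen, Tikhonov regularization of monotone operator flows not only ensures strong convergence of the trajectories but also speeds up the vanishing of the residuals, arXiv:2406.00852 (2024).

\bibitem{Br} H. Brezis, Op\'erateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert, North-Holland, 1973.

\bibitem{CPS} R. Cominetti, J. Peypouquet, S. Sorin, Strong asymptotic convergence of evolution equations governed by maximal monotone operators with Tikhonov regularization, J. Differential Equations 245 (2008), 3753--3763.

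\bibitem{LHX} H.-L. Li, X. He, Y.-B. Xiao, Strong convergence without an eventual ball condition: inertial Tikhonov dynamics and a proximal-gradient algorithm, arXiv:2612.10930 (2026).

\bibitem{LX} H.-L. Li, Y.-B. Xiao, Fast rates and strong convergence of Tikhonov-regularized mixed-order primal-dual dynamics for linearly constrained optimization without eventual ball conditions, arXiv:2609.06420 (2026).

\bibitem{Sh} Y. Shehu, Strong hierarchical selection for inertial forward--backward at the critical Tikhonov exponent, arXiv:2611.40145 (2026).

\bibitem{SBC} W. Su, S. Boyd, E.J. Cand\`es, A differential equation for modeling Nesterov's accelerated gradient method: theory and insights, J. Mach. Learn. Res. 17 (2016), no.~153, 1--43.

\end{thebibliography}
\end{document}
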